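\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\PR}{\widetilde{\mathrm{PR}}}
\newcommand{\OS}{\mathrm{OS}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Eq}[1]{Eq.~\ref{#1}}

\title{A random neural network samples its own mean-field equation,\\ which gives a short proof of its dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhao, Pasek and Nemenman recently calculated the dimensionality of a chaotic random network that receives static inputs and is observed for a finite time. Their calculation inverts the Hessian of a path integral. Here we give an elementary proof. On a time grid, the overlaps of a network of $N$ neurons solve the mean-field equation exactly, once its expectation is replaced by an average over $N$ independent samples. Subtracting repeated trials from each other reduces the linearization of this identity to one scalar equation, whose solution gives the dimensionality. At finite times the result is unconditional. Its transfer to infinite time averages uses the relaxation, ergodicity and decorrelation assumptions of the original calculation, which we state precisely and do not prove. The same equation yields the orientation similarity and the multi-context dimensionality. It also shows that one kernel in the original calculation must be centered when the input is nonzero.
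\end{abstract}

\section*{Significance Statement}
The number of dimensions explored by a large random network is set by weak correlations between its neurons. These vanish in the mean-field limit, and have so far been computed with field theory, cavity expansions or diagrams. We show that their effect is ordinary sampling noise passed through a single feedback loop. This shortens the calculation and separates what can be proved from what has to be assumed about chaos.

\bigskip

Random recurrent networks \cite{scs} provide a baseline for the dimensionality of neural recordings. To be compared with data, the baseline has to include external inputs and the limited duration of an experiment \cite{gao}. Zhao, Pasek and Nemenman \cite{zpn} included both. Their main result, Eq.~14 of \cite{zpn} together with the evaluation of its denominator, gives the participation ratio at every measurement time in terms of single-neuron statistics.

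The difficult ingredient is the second moment of the covariance spectrum. For the autonomous network, it was first found with a two-site cavity method \cite{cal}, and then from fluctuations around the saddle point of a path integral \cite{cmvl}, which is the route taken in \cite{zpn}. It also follows from an equivalence with a linear network, proposed by Shen and Hu \cite{sh} and since derived with diagrams \cite{wakhloo} and with the cavity method \cite{clark}, the latter allowing nonzero mean rates. These derivations are formal expansions in $1/N$. They require either an operator with four time indices to be inverted or the interactions between pairs of neurons to be tracked.

We obtain the second moment from a Gram--Schmidt orthogonalization, a first-order Taylor expansion, and the variance of a sum of independent terms. The ideas we combine have their own history. Revealing a Gaussian matrix one direction at a time is the conditioning method of \cite{bolthausen,bm}; related exact representations appear in \cite{lu,reeves,panahi}. Reaching continuous time through a grid follows \cite{ccm}. Our alternating sum over four trials is the replicon combination of spin-glass theory \cite{at}. Finally, Toyoizumi and Huang \cite{th} used a Hessian calculation to describe overlaps of binary neurons by a mean-field recursion driven by sampling noise. Our contribution is to derive such a recursion rigorously for the driven rate network, in a form that closes exactly on the quantity that sets the dimensionality.

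\section*{Results}

\subsection*{Model setup}

As in \cite{zpn}, the currents $h\in\mathbb{R}^N$ and rates $r=\phi(h)$ obey $h+\partial_th=Jr+f$, with $\phi(h)=\operatorname{erf}(\sqrt{\pi}h/2)$. The couplings $J_{ij}\sim\mathcal N(0,g^2/N)$, inputs $f_i\sim\mathcal N(0,I^2)$ and initial currents $x_i\sim\mathcal N(0,1)$ are independent, and $\E$ averages over all of them. Note that $|\phi|\le1$ and $0<\phi'\le1$. In integral form,
\begin{equation}\label{eq:model}
h(t)=e^{-t}x+S[Jr+f](t),\qquad S[y](t)=\int_0^te^{-(t-t')}y(t')\,dt'.
\end{equation}
For a function of two times, $S_2$ applies $S$ to each argument.

Write $\langle\cdot\rangle$ for the infinite time average. The \emph{ordered response} is $\bar r=\langle r\rangle$, and the \emph{temporal chaos} is $\tilde r=r-\bar r$, with overlap $O(t,s)=\tilde r(t)\cdot\tilde r(s)/N$. Let $\tilde\Sigma_T$ be the average of $\tilde r\tilde r^{\mathsf T}$ over a window of length $T\le\infty$. The dimensionality is
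\begin{equation}\label{eq:prdef}
\PR_T=\frac{(\E\langle\Tr\tilde\Sigma_T\rangle)^2}{N\,\E\langle\Tr\tilde\Sigma_T^2\rangle},
\end{equation}
where $\langle\cdot\rangle$ acts on the position of the window. This ratio of averages is what \cite{zpn} computes, and identifies with the typical participation ratio by assuming that the traces self-average.

\subsection*{Modeling repeated trials}

We consider finitely many \emph{trials} $a$, which share $J$ and have independent initial conditions $x^a$. Their inputs $(f_i^a)_a$ are centered and jointly Gaussian, with variances $I^2$, and are i.i.d.\ over $i$. Different trials may have the same input. The \emph{mean-field neuron} is the centered Gaussian process $H^a(t)$ whose covariance $\Gamma$ solves
\begin{equation}\label{eq:dmft}
\Gamma_{ab}(t,s)=\delta_{ab}e^{-t-s}+S_2\big[\E f_i^af_i^b+g^2C_{ab}\big](t,s),\qquad
C_{ab}(t,s)=\E\,\phi(H^a(t))\phi(H^b(s)).
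\end{equation}

\subsection*{Overlaps between trial differences obey a closed linear equation}

We call four distinct trials $(a,a',b,b')$ a \emph{quartet} if either (i) $f^a=f^{a'}$ and $f^b=f^{b'}$, or (ii) their four inputs are independent. Type (ii) is needed only for the multi-context dimensionality. For a quartet, define
\begin{equation}\label{eq:q}
u=\frac{r^a-r^{a'}}{\sqrt2},\qquad v=\frac{r^b-r^{b'}}{\sqrt2},\qquad q(t,s)=\frac{u(t)\cdot v(s)}{\sqrt N}.
\end{equation}
In type (i), given $J$ and the inputs, $u(t)$ and $v(t)$ are independent and centered. Their covariance matrices are the covariances $\Sigma^a(t)$ and $\Sigma^b(t)$ of the rates over initial conditions. Therefore
\begin{equation}\label{eq:trace}
\E\,q(t,t)^2=N^{-1}\E\Tr\Sigma^a(t)\Sigma^b(t),
\end{equation}
which is the second moment we are after.

Let $U$ and $V$ be the scalar versions of $u$ and $v$, with $\phi(H)$ in place of $r$, and write $UV$ for the function $U(t)V(s)$. Define
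\begin{equation}\label{eq:Q}
\nu(t,s)=g^2\,\E\,\phi'(H^a(t))\phi'(H^b(s)),\qquad \A y=\nu\cdot S_2[y],\qquad Q=\sum_{k\ge0}\A^k(UV).
\end{equation}
The series converges because $\A^k1\le(g^2ts)^k/k!^2$, and it solves $Q=UV+\A Q$.

\begin{theorem}\label{thm:finite}
For all $g>0$ and $I\ge0$, \Eq{eq:dmft} has a unique solution, and $r^a(t)\cdot r^b(s)/N\to C_{ab}(t,s)$ in mean square as $N\to\infty$. For any two quartets, possibly equal, with the second marked by a star, and for any fixed times,
\begin{equation}\label{eq:main}
\lim_{N\to\infty}\E\,q(t,s)\,q^*(t',s')=\E\,Q(t,s)\,Q^*(t',s').
\end{equation}
\end{theorem}

In words, $UV$ is the noise that independent neurons would produce, and $\A$ is one pass of that noise through the recurrent loop. The theorem makes no assumption about the long-time dynamics. All proofs are in Methods.

\subsection*{Passing from trials to time averages}

Like \cite{zpn}, we have taken $N\to\infty$ on a bounded time interval, while \Eq{eq:prdef} involves infinite time averages at finite $N$. We take these averages to exist, and connect the two with the following precise versions of the assumptions made in \cite{zpn}.

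\begin{description}
\item[A1 (relaxation).] For trials with a common input, $\Gamma_{aa}(t,t+\tau)\to C^h_\tau$ as $t\to\infty$, the limit $C^h_\infty=\lim_{\tau\to\infty}C^h_\tau$ exists, and $\Gamma_{ab}(t,s)\to C^h_\infty$ for $a\ne b$ as $t,s\to\infty$.
\item[A2 (ergodicity).] The large-$N$ limits of
\[
N^{-1}\E\Tr\tilde\Sigma_\infty,\qquad \psi_N=N^{-1}\E\Tr\tilde\Sigma_\infty^2,\qquad G_N(\tau)=\E\langle O(t,t+\tau)^2\rangle
\]
may be computed by replacing time averages with averages over initial conditions at time $t$, and letting $N\to\infty$ and then $t\to\infty$.
\item[A3 (decorrelation).] There are an integrable function $m$ and numbers $\epsilon_N\to0$ such that $|G_N(\tau)-\psi_N/N|\le m(\tau)+\epsilon_N/N$ for all $\tau$.
\end{description}

In \cite{zpn}, A1 is the choice of the stationary, decaying saddle point with independent chaos in different replicas. A2 is the appeal to ergodicity by which the saddle-point variance over realizations is equated with a variance over time; see also the ergodicity and commuting-limits assumptions of \cite{clark}. A3 is the premise that the squared overlap departs from its long-lag mean $\psi_N/N$ only at lags comparable to the autocorrelation time. None of the three specifies the value of $\psi_N$.

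Under A1, the mean-field neuron converges at late times to $\bar h+\tilde h^a(t)$. Here $\bar h\sim\mathcal N(0,C^h_\infty)$ is shared by the trials, and the $\tilde h^a$ are independent stationary Gaussian processes with autocovariance $C^h_\tau-C^h_\infty$. The state is \emph{chaotic} if $C^h_0>C^h_\infty$. Conditionally on $\bar h$, let $\mu$ be the mean rate, $\alpha$ the mean of the gain $\phi'$, and $c_\tau$ the autocovariance of the rate. Set
\begin{equation}\label{eq:stats}
\bar C=\E\mu^2,\qquad \tilde C_\tau=\E c_\tau,\qquad \nu_\infty=g^2\E\alpha^2,\qquad K(\tau_1,\tau_2)=\E\,c_{\tau_1}c_{\tau_2}.
\end{equation}

\subsection*{Sampling noise and feedback set the dimensionality at every measurement time}

A continuous positive-definite kernel can be written as $K(\tau_1,\tau_2)=\int e^{i\omega_1\tau_1+i\omega_2\tau_2}\hat K(d\omega)$, with $\hat K$ a finite positive measure. For $0\le\nu<1$, define
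\begin{equation}\label{eq:Psi}
\Psi(\nu,K)=\int\Big|1-\frac{\nu}{(1+i\omega_1)(1+i\omega_2)}\Big|^{-2}\hat K(d\omega).
\end{equation}

\begin{theorem}\label{thm:pr}
Assume A1--A3, with a chaotic state. Then $(1-\partial_\tau^2)C^h_\tau=I^2+g^2(\bar C+\tilde C_\tau)$, $\nu_\infty<1$, and $\psi_N\to\psi=\Psi(\nu_\infty,K)$. For every $T_0>0$, as $N\to\infty$,
\begin{equation}\label{eq:pr}
\PR_T=\frac{(1+o(1))\,\tilde C_0^2}{\psi+N\int w_T(\tau)\,\tilde C_\tau^2\,d\tau},\qquad w_T(\tau)=\frac{\max(0,1-|\tau|/T)}{T},
\end{equation}
uniformly over $T_0\le T\le\infty$. In particular, $\PR_\infty\to\tilde C_0^2/\psi$.
\end{theorem}

This is the main result of \cite{zpn}, including the crossover at $T\sim N$. There is one correction. The kernel printed in the Methods of \cite{zpn} has two terms in addition to $K$, which vanish in the autonomous network. The Appendix explains why they do not belong in the dimensionality.

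\subsection*{The same equation describes two and many behavioral contexts}

For two inputs with correlation coefficient $\rho$, the orientation similarity is $\OS_T=\E\langle\Tr\tilde\Sigma_{1,T}\tilde\Sigma_{2,T}\rangle/\E\langle\Tr\tilde\Sigma_{1,T}^2\rangle$, with the two windows placed independently. For $N_c$ independent inputs, $\overline{\mathrm{PR}}_{N_c}$ is \Eq{eq:prdef} evaluated on $\bar\Sigma_{N_c}=N_c^{-1}\sum_a\bar r^a\bar r^{a\mathsf T}$. We extend A1 by requiring that $\Gamma_{ab}(t,s)$ tend to a constant for trials in different contexts. This constant is the covariance of their static currents $\bar h^1$ and $\bar h^2$. We extend A2 to $N^{-1}\E\Tr\tilde\Sigma_{1,\infty}\tilde\Sigma_{2,\infty}$, to $N^{-1}\E\Tr\bar\Sigma_\infty^2$, and to the first two moments of $|\bar r|^2/N$.

\begin{corollary}
Under these assumptions, $\E\bar h^1\bar h^2=I^2\rho+g^2\E\mu^1\mu^2$, where superscripts label contexts. In a chaotic state,
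\begin{equation}\label{eq:os}
\OS_\infty\to\frac{\Psi\big(g^2\E\alpha^1\alpha^2,\ \E c^1_{\tau_1}c^2_{\tau_2}\big)}{\psi},\qquad \frac{\OS_T}{\OS_\infty}=\frac{\PR_T}{\PR_\infty}.
\end{equation}
For $I>0$, with or without chaos, $\nu_0=g^2(\E\alpha)^2$ is less than $1$, and uniformly in $N_c$,
\begin{equation}\label{eq:prbar}
\overline{\mathrm{PR}}_{N_c}=\frac{1+o(1)}{(1-\nu_0)^{-2}+N/N_c}.
\end{equation}
\end{corollary}

\section*{Discussion}

Two observations make the proof short. First, the finite network is an exact sampled version of its mean-field equation. Its finite-size fluctuations therefore come from a sum of independent terms, and no conjugate fields or cavity neurons are needed. Second, differences between trials cancel the coupling between the overlap of interest and the fluctuations within each trial. In \cite{zpn}, that coupling is part of the non-Toeplitz remainder of the Hessian, which has to be followed through an inversion and argued to be negligible. Here it is identically zero, even during the transient.

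Theorem~\ref{thm:finite} and \Eq{eq:trace} determine the dimensionality of trial-to-trial variability without any assumption. Theorem~\ref{thm:pr} and its corollary remain conditional, as are the corresponding statements in \cite{zpn}. Removing A1--A3 would require control of a deterministic chaotic system over unbounded times, uniformly in its size, and we do not attempt this. We have also not repeated the numerical work or the comparison with recordings in \cite{zpn}.

\section*{Methods}

The first three subsections prove Theorem~\ref{thm:finite}, the next two prove Theorem~\ref{thm:pr}, and the last proves the corollary. We use three textbook facts.
\begin{itemize}
\item \emph{Price's formula} \cite{price}. For a centered Gaussian pair with covariance $\Gamma$, writing $\phi_j=\phi(H_j)$,
\begin{equation}\label{eq:price}
d\,\E\phi_1\phi_2=\E[\phi_1'\phi_2']\,d\Gamma_{12}+\tfrac12\E[\phi_1''\phi_2]\,d\Gamma_{11}+\tfrac12\E[\phi_1\phi_2'']\,d\Gamma_{22}.
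\end{equation}
\item \emph{The uniform law of large numbers} \cite{jennrich}. Averages of i.i.d.\ continuous random functions on a compact set, whose supremum norm is integrable, converge uniformly to their mean.
\item \emph{Gaussian concentration} \cite{vershynin}. A centered $\Lambda$-Lipschitz function of a standard Gaussian vector has $L^4$ norm at most a universal constant times $\Lambda$. Also, $\mathbb P(\|J\|>g(2+y))\le2e^{-\kappa Ny^2}$ for $y\ge0$, with $\kappa>0$ universal.
\end{itemize}
We write $o_P(1)$ for a term that tends to zero in probability as $N\to\infty$.

\subsection*{The network as a sampled mean-field equation}

Fix a horizon $t_*$ and a finite grid in $[0,t_*]$, of mesh at most $\delta$, that contains $0$ and the times in \Eq{eq:main}. The \emph{held network} is \Eq{eq:model} with rates $r^\delta(t)=\phi(h^\delta(\lfloor t\rfloor))$, where $\lfloor t\rfloor$ is the last grid time not after $t$. We identify functions on the grid with step functions. List the held rate vectors of all trials as $r_1,\dots,r_n$, ordered by time and then by trial, and take $N\ge n$. Each $r_p$ is a function of the initial conditions, the inputs, and the vectors $Jr_j$ with $j<p$. Let $C^N$ be the matrix with entries $r_p\cdot r_j/N$.

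Gram--Schmidt gives orthonormal vectors $e_1,\dots,e_n$ and a lower triangular $L$ with nonnegative diagonal such that $r_p=\sqrt N\sum_{j\le p}L_{pj}e_j$. (If $L_{pp}=0$, choose $e_p$ by a fixed rule from the earlier vectors.) Then
\begin{equation}\label{eq:gs}
LL^{\mathsf T}=C^N,\qquad Jr_p=g\sum_{j\le p}L_{pj}z_j,\qquad z_j=\sqrt N\,Je_j/g.
\end{equation}
The vector $e_p$ is determined by $x,f,z_1,\dots,z_{p-1}$. Given these, the restriction of $J$ to the orthogonal complement of $e_1,\dots,e_{p-1}$ still has its original Gaussian law. This follows by induction, because a Gaussian matrix acts independently on orthogonal subspaces. Hence the $z_p$ are independent standard Gaussian vectors, independent of $x$ and $f$. The data $\zeta_i=((x_i^a)_a,(f_i^a)_a,(z_{p,i})_p)$ of the $N$ neurons are thus i.i.d., with a law that does not depend on $N$.

For a positive-definite $n\times n$ matrix $C$ with Cholesky factor $L(C)$, let $R(C,\zeta)\in\mathbb R^n$ list the rates of one neuron with data $\zeta=(x,f,z)$ and recurrent input $gL(C)z$. By \Eq{eq:gs}, neuron $i$ has rates $R(C^N,\zeta_i)$, so
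\begin{equation}\label{eq:sampled}
\boxed{\ C^N=F_N(C^N),\qquad F_N(C)=\frac1N\sum_{i=1}^NR(C,\zeta_i)R(C,\zeta_i)^{\mathsf T}.\ }
\end{equation}
With $F=\E F_N$, the equation $C=F(C)$ is \Eq{eq:dmft} on the grid.

Both maps are causal: their leading $p\times p$ block depends only on the leading $(p-1)\times(p-1)$ block of $C$. Accordingly, \Eq{eq:sampled} holds on the $p$-block as soon as the $(p-1)$-block of $C^N$ is invertible. On compact sets of positive-definite matrices, the summands of $F_N$ and their derivatives in $C$ are continuous and bounded by a multiple of $1+|z|$. So $F_N\to F$ and $DF_N\to DF$ locally uniformly, in probability.

Suppose that the $(p-1)$-block of $C^N$ converges in probability to a deterministic positive-definite limit, which is vacuous for $p=1$. Then the $p$-block converges as well, by \Eq{eq:sampled}. Its limit is again positive definite. Indeed, each successive current of the limiting neuron contains a new independent Gaussian variable with a nonzero coefficient: $x^a$ at time zero, and afterwards the $z_j$ belonging to the previous grid time of the same trial. The first $p$ currents therefore have a joint density, and so do the rates, since $\phi'>0$. By induction, $C^N\to C^\delta$ in probability, where $C^\delta=F(C^\delta)$ is positive definite.

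\subsection*{Linearization and cancellation}

Put $X=\sqrt N(C^N-C^\delta)$. The mean value theorem applied to \Eq{eq:sampled} gives
\[
X=\sqrt N\big(F_N(C^\delta)-C^\delta\big)+\big(DF(C^\delta)+o_P(1)\big)X.
\]
The first term is centered and has bounded variance. By causality $DF$ is nilpotent, so $1-DF$ is invertible. Hence $X$ is bounded in probability, and
\begin{equation}\label{eq:lin}
X-DF(C^\delta)X=\sqrt N\big(F_N(C^\delta)-C^\delta\big)+o_P(1).
\end{equation}
A change $X$ in $C$ changes the covariance of the currents by $g^2S_2X$. By \Eq{eq:price}, for trials $a\neq b$ and grid times $t,s$,
\begin{equation}\label{eq:DF}
(DF\,X)_{ab}(t,s)=\nu^\delta(t,s)\,S_2X_{ab}(t,s)+\beta(t,s)\,S_2X_{aa}(t,t)+\beta'(t,s)\,S_2X_{bb}(s,s).
\end{equation}
Here $\nu^\delta$ is the grid version of $\nu$, and all three coefficients depend only on the law of the pair $(H^a,H^b)$ on the grid. The $aa$, $bb$ and $ab$ entries of $C=F(C)$ form a closed recursion, so this law depends on the pair only through $\E f_i^af_i^b$. In a quartet, the coefficients are therefore the same for $ab$, $ab'$, $a'b$ and $a'b'$.

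Now apply to \Eq{eq:lin} the alternating sum
\[
Y\mapsto\tfrac12\,(Y_{ab}-Y_{ab'}-Y_{a'b}+Y_{a'b'}).
\]
It sends $C^\delta$ to zero, and $X$ to the held overlap $q^\delta$. It also removes the last two terms of \Eq{eq:DF}, since each of them depends on only one trial of the pair. What remains is
\begin{equation}\label{eq:closed}
\xi^\delta:=q^\delta-\nu^\delta S_2q^\delta=\frac1{\sqrt N}\sum_{i=1}^NU_i^\delta(t)V_i^\delta(s)+o_P(1),
\end{equation}
where $U_i^\delta$ and $V_i^\delta$ are the trial differences formed from $R(C^\delta,\zeta_i)$. The summands are i.i.d., centered and bounded, so their normalized sum is bounded in $L^4$. So is $\xi^\delta$, by \Eq{eq:bounds} below. The error thus tends to zero in $L^2$, and for any two quartets
\begin{equation}\label{eq:noise}
\lim_{N\to\infty}\E\,\xi^\delta(t,s)\,\xi^{*\delta}(t',s')=\E\,U^\delta(t)V^\delta(s)\,U^{*\delta}(t')V^{*\delta}(s').
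\end{equation}

\subsection*{Moment bounds and removal of the grid}

Let $\Lambda=(1+I)e^{\|J\|t_*}$ and, for each trial, $B=|x|+2|f|+2\|J\|\sqrt N$. All moments of $\Lambda$ and $B/\sqrt N$ are bounded uniformly in $N$. Gr\"onwall's inequality in \Eq{eq:model} shows that $r(t)$ and $r^\delta(t)$ are $\Lambda$-Lipschitz in the standard Gaussian variables that generate $x$ and $f$. Next, $|\partial_th|\le B$. The function $d(t)=\delta B+\sup_{s\le t}|h(s)-h^\delta(s)|$ therefore bounds $|r(t)-r^\delta(t)|$ and satisfies $d(t)\le\delta B+\|J\|\int_0^td$. Hence
\begin{equation}\label{eq:euler}
|r(t)-r^\delta(t)|\le\delta\Lambda B.
\end{equation}

Condition on $J$, and in type (i) also on the inputs. Then $(u,u^\delta)$ is independent of $(v,v^\delta)$, and at each time all four vectors are centered and $\Lambda$-Lipschitz. By Gaussian concentration, the scalar product of any one of them with a fixed vector $y$ has conditional $L^4$ norm $O(\Lambda|y|)$. Apply this to $q$ and $q^\delta$, using $|v|,|v^\delta|\le\sqrt{2N}$, and to both terms of
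\[
\sqrt N(q-q^\delta)=(u-u^\delta)\cdot v+u^\delta\cdot(v-v^\delta),
\]
using \Eq{eq:euler}. After removing the conditioning we obtain, for all $t,s\le t_*$,
\begin{equation}\label{eq:bounds}
\|q\|_{L^4}+\|q^\delta\|_{L^4}\le M,\qquad\|q-q^\delta\|_{L^4}\le M\delta,
\end{equation}
with $M$ independent of $N$ and of the grid.

By \Eq{eq:euler}, the overlaps $r^a(t)\cdot r^b(s)/N$ are within $O(\delta)$ of their held versions in $L^2$, uniformly in $N,t,s$. The held versions are bounded and converge to $C^\delta$. It follows that $C^\delta$ is uniformly Cauchy as $\delta\to0$, and that the true overlaps converge in $L^2$ to its limit $C$. Passing to the limit in $C^\delta=F(C^\delta)$ gives \Eq{eq:dmft}. The solution is unique by Gr\"onwall's inequality, since \Eq{eq:price} makes $C$ a Lipschitz function of $\Gamma$.

The covariances of the Gaussian currents converge as $\delta\to0$, and hence so do $\nu^\delta$ and the right side of \Eq{eq:noise}. By \Eq{eq:bounds}, $\xi^\delta$ approaches $\xi=q-\A q$ in $L^2$, uniformly in $N$. So \Eq{eq:noise} holds with every $\delta$ erased, at arbitrary times. Finally, $q=\sum_k\A^k\xi$, where $\xi$ is uniformly bounded in $L^2$ and $\A^k1\le(gt_*)^{2k}/k!^2$. Dominated convergence gives \Eq{eq:main}. This proves Theorem~\ref{thm:finite}.\qed

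\subsection*{The late-time limit}

\subsubsection*{The feedback is stable}

Under A1, dominated convergence in \Eq{eq:dmft} gives
\[
C^h_\tau=I^2+\frac{g^2}2\int e^{-|\tau-\sigma|}(\bar C+\tilde C_\sigma)\,d\sigma.
\]
This yields the differential equation in Theorem~\ref{thm:pr}, and $C^h_\infty=I^2+g^2\bar C$. Put $y_\tau=C^h_\tau-C^h_\infty$. Expanding the rate in Hermite polynomials of $\tilde h$ gives $g^2\tilde C_\tau=P(y_\tau)$, where
\[
P(y)=g^2\sum_{k\ge1}\frac{y^k}{k!}\,\E\Big[\E\big[\phi^{(k)}(\bar h+\tilde h)\mid\bar h\big]^2\Big].
\]
The linear coefficient is $\nu_\infty$. The others are nonnegative and not all zero, since $\phi$ is not affine. Because $y''=y-P(y)$, the energy $y'^2-y^2+2\int_0^yP$ is constant, and it must be zero because $y_\tau\to0$. As $y$ is even, $y'_0=0$. In a chaotic state $y_0>0$, so
\[
y_0^2=2\int_0^{y_0}P>\nu_\infty y_0^2,
\]
and $\nu_\infty<1$.

\subsubsection*{Summing the feedback loop}

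Take a quartet with one common input. By A1, $\nu(t,s)\to\nu_\infty$ as $t,s\to\infty$. In the limit, $U$ and $V$ are independent given $\bar h$, each with autocovariance $c_\tau$, so
\[
\E\,U(t)V(s)\,U(t+\tau_1)V(s+\tau_2)\to K(\tau_1,\tau_2).
\]
Each $S$ averages over an exponential delay, whose Fourier multiplier is $1/(1+i\omega)$. Dominated convergence over the delays gives, for fixed $k$ and $l$,
\begin{equation}\label{eq:terms}
\lim_{t\to\infty}\E\,\A^k(UV)(t,t)\,\A^l(UV)(t,t)=\int Z^k\,\overline{Z}^{\,l}\,\hat K(d\omega),\qquad Z=\frac{\nu_\infty}{(1+i\omega_1)(1+i\omega_2)}.
\end{equation}

To sum these limits we need a bound that is uniform in $t$. Choose $\theta<1$ and $t_0$ with $\nu(t,s)\le\theta$ for $t,s\ge t_0$. At all times, $0\le\nu\le g^2$. Let $\lambda=g^2/\theta$ and $\chi(t)=e^{\lambda\min(t,t_0)}$. Then $S\chi\le\chi$ everywhere, and $S\chi\le\chi/\lambda$ on $[0,t_0]$. So $W(t,s)=\chi(t)\chi(s)$ satisfies $\A W\le\theta W$, and $|\A^k(UV)|\le2\theta^ke^{2\lambda t_0}$. We may therefore sum the two geometric series in \Eq{eq:terms}:
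\begin{equation}\label{eq:late}
\lim_{t\to\infty}\E\,Q(t,t)^2=\int|1-Z|^{-2}\hat K(d\omega)=\Psi(\nu_\infty,K).
\end{equation}
By \Eq{eq:trace}, Theorem~\ref{thm:finite} and A2, $\psi_N\to\psi$.

\subsection*{Finite measurement time}

Take three trials with a common input. The trial-averaged version of $O(t,s)$ is the expectation of $(r^1(t)-r^2(t))\cdot(r^1(s)-r^3(s))/N$ over $x^2$ and $x^3$. By Theorem~\ref{thm:finite}, it converges in $L^2$ to $C_{11}(t,s)-C_{12}(t,s)$, which tends to $\tilde C_{s-t}$ at late times. So A2 gives
\[
N^{-1}\E\langle\Tr\tilde\Sigma_T\rangle=N^{-1}\E\Tr\tilde\Sigma_\infty\to\tilde C_0,\qquad G_N(\tau)\to\tilde C_\tau^2.
\]
The Cauchy--Schwarz inequality then gives $\psi\ge\tilde C_0^2>0$, and A3 gives $\tilde C_\tau^2\le m(\tau)$.

The trace $\Tr\tilde\Sigma_T^2$ is $N^2$ times the mean of $O^2$ over two times in the window, and the difference of those times has density $w_T$. With $d_N=G_N-\psi_N/N-\tilde C^2$, we therefore have the identity
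\[
N^{-1}\E\langle\Tr\tilde\Sigma_T^2\rangle=\psi_N+N\int w_T\,\tilde C^2+N\int w_T\,d_N.
\]
By A3, $|d_N|\le\min(|d_N|,2m)+\epsilon_N/N$. The minimum has integral $o(1)$, by dominated convergence. Since $w_T\le1/T$, the last term of the identity is $o(1)(1+N/T)$, uniformly in $T$. The first two terms are at least a positive constant times $1+N/T$ for $T\ge T_0$, because $T\int w_T\tilde C^2$ is positive and increasing in $T$. This proves \Eq{eq:pr}, and with it Theorem~\ref{thm:pr}.\qed

\subsection*{Several behavioral contexts}

The equation for $\E\bar h^1\bar h^2$ is the late-time limit of \Eq{eq:dmft}. Take a quartet of type (i) with one pair in each context. Then $\nu(t,s)\to g^2\E\alpha^1\alpha^2$, which is at most $\nu_\infty<1$ by Cauchy--Schwarz, and the limiting noise kernel is $\E c^1_{\tau_1}c^2_{\tau_2}$. The argument for \Eq{eq:late} applies unchanged, and with \Eq{eq:trace} gives the first part of \Eq{eq:os}. The second part is exact: since $\langle\tilde\Sigma_T\rangle=\tilde\Sigma_\infty$, the numerators of $\OS_T$ and $\PR_T$ do not depend on $T$, and their denominators are proportional.

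For many contexts, take a quartet of type (ii), and let the starred quartet have the same four inputs and new initial conditions. Averaging $q(t,t)q^*(t,t)$ over initial conditions replaces each rate by its trial mean. That mean is an odd function of the input, hence centered. So $\E\,qq^*$ is the trial-averaged version of $N^{-1}\E\Tr\bar\Sigma_\infty^2$.

Mean-field trials with independent inputs are independent, because $\phi$ is odd and so $C_{ab}=0$ solves \Eq{eq:dmft}. Thus $\nu(t,s)\to\nu_0$, and the noise covariance $\E[UU^*]\,\E[VV^*]$ tends to the constant $\bar C^2$. Cauchy--Schwarz and Gaussian integration by parts give $\bar C\ge(\E\mu\bar h)^2/C^h_\infty=(\E\alpha)^2C^h_\infty$. Hence $C^h_\infty\ge I^2+\nu_0C^h_\infty$, and $\nu_0<1$. The argument for \Eq{eq:late}, now with all spectral mass at $\omega=0$, gives $N^{-1}\E\Tr\bar\Sigma_\infty^2\to\bar C^2/(1-\nu_0)^2$.

Separating equal from distinct contexts,
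\[
N^{-1}\E\Tr\bar\Sigma_{N_c}^2=\Big(1-\frac1{N_c}\Big)N^{-1}\E\Tr\bar\Sigma_\infty^2+\frac N{N_c}\,\E\big(|\bar r|^2/N\big)^2.
\]
The trial-averaged version of $|\bar r|^2/N$ is the mean of $r^1(t)\cdot r^2(t)/N$ over initial conditions. By Theorem~\ref{thm:finite}, A1 and A2, the first two moments of $|\bar r|^2/N$ therefore tend to $\bar C$ and $\bar C^2$. This gives \Eq{eq:prbar}.\qed

\appendix
\section*{Appendix: Centering of the noise kernel}

In the subsection ``Fluctuation in autocovariance'' of \cite{zpn}, the second moment is given by \Eq{eq:Psi} with the same $\nu_\infty$ as ours, but with the kernel
\[
\E\big[(\mu^2+c_{\tau_1})(\mu^2+c_{\tau_2})-\mu^4\big]=K(\tau_1,\tau_2)+\E\mu^2c_{\tau_1}+\E\mu^2c_{\tau_2}.
\]
This equals $K$ when the ordered response vanishes. For $I>0$ in a chaotic state, the last two terms are positive definite and nonzero, so they strictly increase $\Psi$.

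They come from a difference between two definitions. The participation ratio involves $O(t,s)=\tilde r(t)\cdot\tilde r(s)/N$, as in Eqs.~4 and 12 of \cite{zpn}, whereas the path integral there is written for
\[
\frac{r(t)\cdot r(s)-|\bar r|^2}{N}=O(t,s)+\frac{\bar r\cdot(\tilde r(t)+\tilde r(s))}{N}.
\]
The added term has zero mean, so it leaves the saddle point unchanged. However, it fluctuates on the scale $N^{-1/2}$ that the calculation is meant to resolve.

Independent neurons with nonzero mean rates give a direct check. There is no feedback, $\tilde\Sigma_\infty$ is diagonal, and $N^{-1}\Tr\tilde\Sigma_\infty^2\to\E c_0^2=K(0,0)$, whatever the means are. The same centering applies to the two-context kernel in \Eq{eq:os}. This remark concerns the printed formulas only, and we make no claim about the numerical curves in \cite{zpn}.

\end{document}
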